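\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[margin=2.4cm]{geometry}
\usepackage{microtype}

\newcommand{\Mult}{\operatorname{Mult}}
\newcommand{\PM}{\operatorname{pm}}
\newcommand{\sP}{\ensuremath{\#\mathrm P}}
\newcommand{\HH}{\mathcal H}
\newcommand{\VV}{\mathcal V}
\newcommand{\XX}{\mathcal X}
\newcommand{\PG}{\Pi_{\mathrm G}}
\newcommand{\PP}{\Pi_{\mathrm P}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{The computational hardness of three exact multinomial null distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
For $N$ observations in $n$ equiprobable cells, the exact null laws of Pearson's $X^2$ and
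of the discrete total variation (DTV) can be computed in time polynomial in $n$ and $N$. We
show that two other classical statistics, the likelihood ratio and the probability of the
observed histogram, behave differently. For each of them, \emph{under the uniform null} and
with $n$ and $N$ in unary, it is \sP-hard to compute exactly the tail at a given threshold,
the critical value at a given level, or the probability of a tie with an observed histogram.
The null has no parameters that could encode an instance, so the proofs use the arithmetic
of the counts. For the likelihood ratio, the ordinary exact $p$-value of an observed
histogram is also \sP-hard, under reductions with polynomial advice. Hence it has no
polynomial algorithm unless the polynomial hierarchy collapses, even if it is known to lie
between $4\%$ and $6\%$. For the probability ordering we prove that the $p$-value is
\sP-hard when one cell may deviate from uniformity. Finally, for the DTV centered at a
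rational null written in binary, exact tails are \sP-hard, and so is the exact critical
value at every fixed rational level in $(0,1)$. This answers a question of Bani\'c and
Elezovi\'c. All the results concern exact values and an unbounded number of cells.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $X=(X_1,\ldots,X_n)\sim\Mult(N;\mathbf r)$, and let $\HH(N,n)$ be the set of its possible
values, the histograms with $n$ cells and total $N$. The null is either the uniform law
$\mathbf u$ or a rational law $r_i=q_i/L$, with positive integers $q_i$ and $L=\sum_iq_i$.
For a histogram $x$ put
\[
	\PG(x)=\prod_{i=1}^nx_i^{\,x_i}\quad(0^0=1),\qquad \PP(x)=\prod_{i=1}^nx_i!\,.
\]
Under $\mathbf u$ the likelihood-ratio statistic is $G=2\log\PG(X)-2N\log(N/n)$, and
$\Pr(X=x)=N!\,n^{-N}/\PP(x)$. So the $G$-test of uniformity rejects for large $\PG$, and the
probability-ordered test, often called the exact multinomial test, rejects for large $\PP$.
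We write $\Pi$ for either product. Our third statistic is the centered discrete total
variation
\[
	d_{\mathbf r}=\sum_{i=1}^{n-1}\bigl|X_{i+1}-X_i-N(r_{i+1}-r_i)\bigr|,\qquad d=d_{\mathbf u}.
\]
We ask whether the null laws of these statistics can be evaluated exactly in polynomial time.

Here \emph{exactly} means as a rational number, and \emph{polynomial} means polynomial in $n$,
$N$ and the bit lengths of the other inputs. Thus $n$ and $N$ are in unary, which is the
convention most favourable to an algorithm. A problem is \sP-hard if every counting problem
in \sP\ can be solved in deterministic polynomial time with an oracle for it; a polynomial
algorithm for such a problem would in particular give $\mathrm P=\mathrm{NP}$. Our results
are about the worst case, with $n$ part of the input. They do not exclude Monte Carlo tests
or certified approximations.

The starting point is the paper of Bani\'c and Elezovi\'c~\cite{be}. They compute the law of
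$d_{\mathbf r}$ with $O(nLN^3)$ arithmetic operations, using the fact that $L\,d_{\mathbf r}$ is
an integer of size $O(LN)$. Their fifth open problem asks whether one tail, or the critical
value, can be found at a cost polynomial in $\log L$ instead of $L$, or whether a lower bound
rules this out. Behind it is a more general question: can an exact null law be computed
efficiently when the statistic does not live on a short lattice? For $d_{\mathbf r}$ the lattice
is lost through the choice of the null. For $\log\PG$ and $\log\PP$ it is missing already for
equiprobable cells, and this is the main case of the present paper.

\paragraph{Place among the exact results.}
For one exact tail at a given threshold, the situation is as follows.
\begin{center}\small
\begin{tabular}{lll}
\toprule
statistic & null & complexity\\
\midrule
Pearson's $X^2$ & uniform & polynomial~\cite{ggm,zds}\\
$d_{\mathbf r}$ & uniform, or $L$ in unary & polynomial~\cite{be}\\
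$d_{\mathbf r}$ & $L$ in binary & \sP-hard (Theorem~\ref{thm:dtv})\\
probability ordering & uniform & \sP-hard (Theorem~\ref{thm:P})\\
likelihood ratio & uniform & \sP-hard (Theorem~\ref{thm:G})\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Relation to the literature.}
The exact law of $G$ for equiprobable cells was studied in 1970 by Good, Gover and
Mitchell~\cite{ggm}. Later methods for $G$ or for the probability ordering either round the
statistic to a lattice~\cite{bop,kn}, or search the sample space by branch and
bound~\cite{bft}, by growing an acceptance region~\cite{resin} or by meeting in the
middle~\cite{abraham}. The known bounds for these searches are exponential in $n$. The closest
lower bound that we know is due to Abraham~\cite[Theorem~4]{abraham}. It assumes the $k$-SUM
hypothesis and concerns a fixed even number of cells and general separable statistics
$\sum_ig_i(X_i)$, so it does not address a prescribed statistic under a prescribed null. In a
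different setting, exact $p$-values of DNA motifs are NP-hard~\cite{zhang}, the scores being
part of the input. Relative-error approximation of an exact $p$-value is developed
in~\cite{vandin} for the log-rank test. Coincidences between multinomial coefficients are
studied in~\cite{akz} from the point of view of asymptotic enumeration. We know of no earlier
hardness result for $\PG$ or $\PP$ under the uniform null.

Several of our tools are standard: interpolation and Chinese remaindering in counting
reductions~\cite{valiant1,valiant2}, dependent random choice~\cite{fs}, the greedy
construction of Sidon sets, and the cancellation of the orbits of a cyclic group modulo a
prime. What is new is the realization of an arbitrary cubic bipartite graph by the ties of a
fixed symmetric statistic, and a way of extracting ties from one-sided $p$-values.

\paragraph{Contributions.}
\begin{enumerate}
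\item Under the uniform null, ties, tails at a given threshold and critical values at a given
level are \sP-hard for the probability-ordered test (Theorem~\ref{thm:P}) and for the
likelihood-ratio test (Theorem~\ref{thm:G}). Tails remain hard when they are known to lie in
any fixed open subinterval of $(0,1)$.
\item Under the uniform null, the likelihood-ratio $p$-value of an observed histogram is
\sP-hard under reductions with polynomial advice (Theorem~\ref{thm:pvalue}). If one cell of
the null may have a different probability, the $p$-values of both tests are \sP-hard without
advice (Proposition~\ref{prop:onecell}). We do not settle the probability-ordered $p$-value
under the exactly uniform null.
\item Both outputs in the fifth open problem of~\cite{be} are \sP-hard
(Theorem~\ref{thm:dtv}). This holds for nearly uniform nulls with large expected counts. For
unrestricted rational nulls the critical value is hard at each fixed rational level in
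$(0,1)$.
\end{enumerate}

\paragraph{Organisation.}
The computational problems are defined in Section~\ref{sec:problems}.
Sections~\ref{sec:P} and~\ref{sec:G} treat the two tests of uniformity,
Section~\ref{sec:pvalue} their $p$-values, and Section~\ref{sec:dtv} the DTV. Open problems
are collected in Section~\ref{sec:open}.

\section{The exact problems}
\label{sec:problems}

\subsection{Ties, tails and critical values}

For a statistic $T$ and a null law we consider four problems.
\begin{itemize}
\item \emph{Tie:} given a histogram $x$, compute $\Pr(T(X)=T(x))$. This is the extra quantity
needed for a mid-$p$ value or a randomized test.
\item \emph{Tail:} given $N$, $n$ and a rational $t$, compute $\Pr(T(X)\ge t)$.
\item \emph{Critical value:} given $N$, $n$ and a rational $\alpha\in[0,1]$, compute the least
support point $c^*(\alpha)$ whose tail is at most $\alpha$, or $+\infty$ if there is none.
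\item \emph{$p$-value:} given a histogram $x$, compute $\Pr(T(X)\ge T(x))$.
\end{itemize}
For the two tests of uniformity, thresholds and critical values are on the integer scale
$T=\Pi$.

\begin{lemma}\label{lem:basic}
For $\Pi$ under the uniform null and for $d_{\mathbf r}$ under a rational null, the tie problem
reduces in polynomial time to the tail problem, and the tail problem to the critical value
problem, with the same $N$, $n$ and null.
\end{lemma}

\begin{proof}
Since $\Pi$ and $L\,d_{\mathbf r}$ are integers, a point mass is a difference of two tails. All
probabilities are multiples of $1/\Omega$, where $\Omega=n^N$ or $L^N$. The function $c^*$ is
non-increasing, and each support point $v$ equals $c^*(\Pr(T\ge v))$. One binary search over
$\alpha=j/\Omega$ therefore finds the least support point $v\ge t$, if there is one. A second
finds the least $j$ with $c^*(j/\Omega)\le v$, and then $\Pr(T\ge t)=j/\Omega$.
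\end{proof}

We reduce from two \sP-complete problems. The first is to compute the number $\PM(\Gamma)$ of
perfect matchings of a simple $3$-regular bipartite graph $\Gamma$~\cite{dl}. Its colour
classes are denoted by $U$ and $V$, with $|U|=|V|=k$, and it has $m=3k$ edges. Such a graph
has a perfect matching, and one can be found in polynomial time. We always assume that $k$
exceeds a suitable absolute constant, the finitely many other graphs being treated by
enumeration. The second problem is to count the subsets of given positive integers that have
a given sum~\cite{fh}.

We write $v_\ell$ for the exponent of a prime $\ell$, and $(z)_s=z(z-1)\cdots(z-s+1)$. With
$w(x)=1/\prod_ix_i!$, put
\[
	A(N,n;t)=\sum_{\substack{x\in\HH(N,n)\\ \Pi(x)=t}}w(x),\qquad
	S(N,n;t)=\sum_{\substack{x\in\HH(N,n)\\ \Pi(x)<t}}w(x).
\]
After multiplication by $N!\,n^{-N}$, these are $\Pr(\Pi=t)$ and $\Pr(\Pi<t)$ under
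$\mathbf u$.

\subsection{Moving a threshold to a prescribed level}

The thresholds constructed below lie far out in the tail. The next lemma shows that the
difficulty does not come from this.

\begin{lemma}[Padding]\label{lem:pad}
Fix a non-empty open interval $I\subset(0,1)$. Given $N$, $n$ and an integer $t\ge2$, one can
compute $S(N,n;t)$ in polynomial time from the uniform tails $\Pr(\Pi\ge t)$ at polynomially
many pairs $(N',n')$ of polynomial size, all these tails lying in $I$. If a histogram $x$ with
$\Pi(x)=t$, of any total and length, is also part of the input, then the pairs can be chosen so
that each of these tails is the $p$-value of $x$ padded with ones and zeros.
\end{lemma}

\begin{proof}
Put $K=\lceil2\log_2t\rceil$. Let $S'(s,j)$ be the sum of $w(y)$ over the vectors $y$ of $j$
integers, each at least $2$, with total $s$ and $\Pi(y)<t$. Since $z^z\ge z!\ge2^{z/2}$ for
integers $z\ge2$, this sum vanishes unless $2j\le s\le K$. A cell with count $0$ or $1$
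contributes the factor $1$ to both $\Pi$ and $w$. Hence, for all $N'$ and $n'$,
\begin{equation}\label{eq:pad}
	S(N',n';t)=\sum_{2j\le s\le K}\frac{n'!}{j!\,(N'-s)!\,(n'-N'+s-j)!}\,S'(s,j),
\end{equation}
where terms containing the factorial of a negative number are omitted. For $K\le N'\le n'$ and
$u=n'-N'+K$ this becomes
\[
	\frac{N'!\,u!}{n'!}\,S(N',n';t)=\sum_{2j\le s\le K}(N')_s\,(u)_{K-s+j}\,\frac{S'(s,j)}{j!}.
\]
The right side has degree at most $K$ in each of $N'$ and $u$, and the products
$(N')_s(u)_{K-s+j}$ are linearly independent. Its values on a $(K+1)\times(K+1)$ grid thus
determine all $S'(s,j)$, and then~\eqref{eq:pad} gives $S(N,n;t)$.

It remains to place the grid. Let $J$ be the number of pairs of observations that share a
cell. If no cell has three observations, then $\Pi=c^J$, with $c=2$ for $\PP$ and $c=4$ for
$\PG$. The exceptional event has probability $O(N'^3/n'^2)$. By the Chen--Stein bound for the
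birthday problem~\cite{agg}, the law of $J$ is within $O(N'^3/n'^2)$ in total variation of the
Poisson law with mean $N'(N'-1)/(2n')$.

By bisection find a rational $\lambda$ for which a Poisson variable with mean $\lambda$ is at
least $\lceil\log_ct\rceil$ with probability in the middle third of $I$. Then $\lambda=O(K)$
and $1/\lambda=O(1)$, with constants depending on $I$. Let $B$ be the total of $x$ plus its
length ($B=0$ if no $x$ is given). Put $N_1=C(K+B)^2$ and $n_1=\lceil N_1^2/(2\lambda)\rceil$,
and take the grid
\[
	N_1\le N'\le N_1+K,\qquad n_1\le n'-N'\le n_1+K.
\]
On it $N'^3/n'^2=O(1/C)$ and $N'(N'-1)/(2n')=\lambda+O(1/C)$. For a large integer constant $C$
all the tails lie in $I$. Moreover $N'\ge B$ and $n'-N'\ge B$, so $x$ can be padded to an
element of $\HH(N',n')$.
\end{proof}

\section{The probability-ordered test}
\label{sec:P}

Raising a count from $p$ to $p+1$ multiplies $\PP$ by $p+1$. We attach a prime $p_e$ to each
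edge $e$ of $\Gamma$ in such a way that $p_e+1$ is the product of labels of the two ends of
$e$. Primality then forces every tied histogram to have one count equal to $p_e$ or $p_e+1$.

\subsection{Cubic graphs in the shifted primes}

Besides the prime number theorem we use the following case of the Bombieri--Vinogradov
theorem~\cite[Chapter~17]{ik}. If $\pi(z;q,c)$ counts the primes up to $z$ that are congruent
to $c$ modulo $q$, then
\begin{equation}\label{eq:bv}
	\sum_{q\le z^{0.49}}\ \max_{\gcd(c,q)=1}\Bigl|\pi(z;q,c)-\frac{\pi(z)}{\varphi(q)}\Bigr|
	=O\Bigl(\frac z{\log^4z}\Bigr).
\end{equation}

\begin{lemma}[Labels]\label{lem:labels}
Let $Y=k^{26}$. In polynomial time one can find positive integers $a_u$ $(u\in U)$ and $b_v$
$(v\in V)$, all less than $Y$, such that
\begin{enumerate}
\item[(a)] for each edge $e=uv$, the number $p_e=a_ub_v-1$ is a prime in $(Y,\frac32Y]$ with
$p_e\equiv1\pmod3$;
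\item[(b)] the $2k+1$ numbers $2$, $a_u$, $b_v$ are multiplicatively independent.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $y=k^2$, so that $Y=y^{13}$. Let $\mathcal A$ be the set of primes in $(y,2y]$, let
$\mathcal L$ be the set of primes in $(y^5,2y^5]$, and let
$\mathcal B=\mathcal L\times\{1,\ldots,2y^7\}$. Then $|\mathcal A|\le y$ and
$|\mathcal B|\le2y^{12}$. Join $a\in\mathcal A$ to $(\ell,h)\in\mathcal B$ if $a\ell h-1$ is a
prime in $(Y,\frac32Y]$ congruent to $1$ modulo $3$. This auxiliary graph has polynomial size
and can be written down.

For fixed $a$ and $\ell$, its edges correspond to the primes of $(Y,\frac32Y]$ in one reduced
class modulo $3a\ell$. These moduli are distinct and at most $12y^6\le Y^{0.49}$.
By~\eqref{eq:bv} the number of edges is at least
\[
	\bigl(\pi(\tfrac32Y)-\pi(Y)\bigr)\sum_{a\in\mathcal A}\sum_{\ell\in\mathcal L}\frac1{2a\ell}
	-O\Bigl(\frac Y{\log^4y}\Bigr)\ge\frac{c\,y^{13}}{\log^3y},
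\]
with an absolute constant $c>0$.

Call a three-element subset of $\mathcal A$ \emph{poor} if it has fewer than $y^8$ common
neighbours. At most $y^{11}$ vertices of $\mathcal B$ are common neighbours of a poor set, and
they carry at most $y^{12}$ edges. Some other vertex of $\mathcal B$ therefore has at least
$cy/(4\log^3y)\ge k$ neighbours. Choose distinct labels $a_u$ among these neighbours. No three
of them form a poor set.

Now label the vertices $v\in V$ one at a time. The labels of the three neighbours of $v$ in
$\Gamma$ have at least $y^8$ common neighbours $(\ell,h)$. We take one for which $\ell$ divides
no earlier label, and put $b_v=\ell h\le4y^{12}<Y$. This is possible, because each earlier
$b_{v'}$ has at most two prime factors in $\mathcal L$, so that at most $2k\cdot2y^7<y^8$ pairs
are excluded. Then (a) holds by construction. In the list consisting of $2$, the $a_u$ and the
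$b_v$, each term has a prime factor that divides no earlier term, which gives~(b).
\end{proof}

\subsection{Ties are perfect matchings}

By (b) the primes $p_e$ are distinct. Put
\[
	D=\prod_{u\in U}a_u\prod_{v\in V}b_v,\qquad t=D\prod_ep_e!\,,\qquad N=k+\sum_ep_e .
\]
For a set $F$ of edges let $x^F$ be the histogram with the $m$ counts
$p_e+\mathbf 1\{e\in F\}$.

\begin{proposition}\label{prop:Pties}
For $n\ge m$, the histograms $x\in\HH(N,n)$ with $\PP(x)=t$ are exactly the rearrangements of
the $x^F$, padded with zeros, where $F$ is a perfect matching of $\Gamma$.
\end{proposition}

\begin{proof}
A perfect matching $F$ has $k$ edges and $\prod_{e\in F}(p_e+1)=D$. So $x^F$ has total $N$ and
$\PP(x^F)=t$.

Conversely let $\PP(x)=t$. Order the cells so that $x_1\ge\cdots\ge x_n$, and the edges so that
$p_1>\cdots>p_m$. There is a prime in $(\frac32Y,2Y)$, and it does not divide $t$; hence all
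$x_i<2Y$. Since $p_j>Y$, it follows that $v_{p_j}(x_i!)=\mathbf 1\{x_i\ge p_j\}$. On the other
hand $v_{p_j}(t)=j$, because all labels are less than $Y$. Thus $x_j\ge p_j$ for $j\le m$, and
\[
	D=\prod_{j\le m}\frac{x_j!}{p_j!}\ \prod_{j>m}x_j!
\]
is a factorization into integers. We have $3\nmid D$, because $a_ub_v\equiv2\pmod3$ on every
edge, whereas $3\mid p_j+2$. So $x_j\le p_j+1$ for $j\le m$, and $x_j\le2$ for $j>m$.

If $F$ is the set of edges whose count is $p_e+1$, we obtain
$D=2^c\prod_{uv\in F}a_ub_v$ for some $c\ge0$. By multiplicative independence each vertex lies
on exactly one edge of $F$. The first $m$ counts then add up to $N$, so the others vanish.
\end{proof}

\begin{theorem}[Probability ordering]\label{thm:P}
For $\PP$ under the uniform null, the tie, tail and critical value problems are \sP-hard. The
tail problem remains \sP-hard when restricted to inputs whose answer lies in a fixed non-empty
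open interval $I\subset(0,1)$.
\end{theorem}

\begin{proof}
Since the $p_e$ are distinct and odd, the counts of $x^F$ are distinct and their set determines
$F$. With $n=m$, Proposition~\ref{prop:Pties} gives
\[
	\Pr(\PP(X)=t)=\frac{N!\,m!}{m^N\,t}\,\PM(\Gamma).
\]
Here $N=O(k^{27})$, and any one perfect matching supplies an observed histogram with
$\PP(x)=t$. So the tie problem is \sP-hard. The other assertions follow from
Lemma~\ref{lem:basic} and from Lemma~\ref{lem:pad}, applied at $t$ and at $t+1$.
\end{proof}

\section{The likelihood-ratio test}
\label{sec:G}

For $\PG$ a different mechanism is needed. If $b+b'=\sigma$, then two cells with counts $ab$
and $ab'$ contribute the factor
\begin{equation}\label{eq:token}
	(ab)^{ab}(ab')^{ab'}=a^{a\sigma}\bigl(b^{\,b}\,b'^{\,b'}\bigr)^a .
\end{equation}
So we may think of $a$ as a token placed in the bin $\{b,b'\}$. If all bins have the same sum
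$\sigma$ and the tokens are given, then $\PG$ depends only on the total load of each bin.

\subsection{Tokens and bins}

Let $Y=m^6$. By the prime number theorem and the pigeonhole principle, there is an integer
$\gamma\ge1$ for which $[Y,\frac54Y)$ contains at least $cY/\log^2Y$ pairs of primes
$a,a+\gamma$, with an absolute $c>0$. Choose one such pair $a_e,a_e+\gamma$ for each edge $e$,
so that
\begin{equation}\label{eq:sidon}
	a_{e_1}+a_{e_2}+a_{e_3}-a_{f_1}-a_{f_2}-a_{f_3}\in\{0,\pm\gamma,\pm2\gamma,\pm3\gamma\}
	\ \Longrightarrow\ \{e_1,e_2,e_3\}=\{f_1,f_2,f_3\}
\end{equation}
as multisets. This can be done greedily. It suffices that, for the new value $a$, none of $a$,
$2a$, $3a$ be a signed sum of at most five earlier values plus $j\gamma$ with $|j|\le3$, and
this excludes only $O(m^5)$ candidates. We call $a_e$ the lower and $a_e+\gamma$ the upper
\emph{token} of $e$. By~\eqref{eq:sidon} the $2m$ tokens are distinct primes.

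In the same way, some integer $\sigma\in[2Y^2,3Y^2)$ is the sum of at least $2k$ different pairs
of distinct primes in $[Y^2,\frac32Y^2)$. Give each vertex $v\in U\cup V$ its own pair
$b_v,b_v'$; these are the \emph{bin primes}. Put
\[
	C_v=\sum_{e\ni v}a_e+\begin{cases}\gamma,&v\in U,\\ 2\gamma,&v\in V,\end{cases}\qquad
	N=\sigma\sum_vC_v=\sigma\sum_aa,\qquad
	t=\prod_aa^{a\sigma}\prod_v\bigl(b_v^{\,b_v}\,b_v'^{\,b_v'}\bigr)^{C_v},
\]
where $a$ runs over the tokens. Note that $Y^3\le N<8mY^3<Y^4$, and that the whole
construction takes polynomial time.

Let $F$ be a perfect matching. Place the upper token of each edge at its end in $U$ if the edge
is in $F$, and at its end in $V$ otherwise. Place the lower token at the other end. Then the
tokens at $v$ add up to $C_v$. Let $x^F$ be the histogram with the two counts $ab_v$ and $ab_v'$
for each token $a$, where $v$ is the vertex that holds $a$. These $4m$ counts are distinct, and
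their set determines $F$. By~\eqref{eq:token}, $x^F$ has total $N$ and $\PG(x^F)=t$.

\begin{proposition}\label{prop:Gties}
Let $n\ge4m$, let $j$ be $1$ or a prime greater than $N$, and put $t_j=j^{jN}t^j$. The
histograms $x\in\HH(jN,n)$ with $\PG(x)=t_j$ are exactly the rearrangements of the $jx^F$,
padded with zeros, where $F$ is a perfect matching of $\Gamma$.
\end{proposition}

\begin{proof}
Let first $j=1$ and $\PG(x)=t$. For each prime $\ell$,
\begin{equation}\label{eq:val}
	\sum_{i:\,x_i>0}x_i\,v_\ell(x_i)=v_\ell(t).
\end{equation}
In particular the positive counts are composed of tokens and bin primes.

\emph{The form of the counts.} Since $N<Y^4$, a positive count contains at most one bin prime,
counted with multiplicity. The sum of~\eqref{eq:val} over the bin primes has right side
$\sigma\sum_vC_v=N$, so every positive count contains exactly one. Let $b$ be $b_v$ or $b_v'$.
By~\eqref{eq:val}, the quotients $x_i/b$ of the positive counts divisible by $b$ add up to
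$C_v<Y^2$. So each quotient is $1$ or a token. The sum of~\eqref{eq:val} over the tokens again
has right side $N$, which excludes the quotient $1$. Thus every positive count is a token times
a bin prime.

\emph{Each token goes to one vertex.} By~\eqref{eq:val} for a token $a$, the bin primes that
occur with $a$ add up to $\sigma$. One bin prime is less than $\sigma$, and three add up to
more. So there are two of them, and as their sum is $\sigma$ they are $b_v$ and $b_v'$ for one
vertex $v$.

\emph{Each vertex gets its own tokens.} The tokens at $v$ add up to
$C_v\in[3Y,\frac{15}4Y)$, so there are exactly three. By~\eqref{eq:sidon} there is one from
each edge at $v$. Exactly one of them is an upper token if $v\in U$, and exactly two if
$v\in V$. Hence the two tokens of an edge lie at its two ends, and the edges whose upper token
lies in $U$ form a perfect matching $F$. So $x$ is a rearrangement of $x^F$ padded with zeros.

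Now let $j>N$ be prime and $\PG(x)=t_j$. Then $v_j(t_j)=jN$, and $v_j(x_i)\le1$ for positive
counts since $x_i<j^2$. As above, every count is divisible by $j$. Finally
$\PG(jx')=j^{jN}\PG(x')^j$ for $x'\in\HH(N,n)$, which reduces the claim to $j=1$.
\end{proof}

\subsection{Removing the multinomial weights}

The tied histograms now have unequal probabilities. Their ratios tend to $1$ as $j\to\infty$,
but only at a polynomial rate. We therefore extrapolate to $j=\infty$.

\begin{theorem}[Likelihood ratio]\label{thm:G}
For $\PG$ under the uniform null, the tie problem is \sP-hard, even for $2\le n\le N$. So are
the tail and critical value problems. The tail problem remains \sP-hard when restricted to
inputs whose answer lies in a fixed non-empty open interval $I\subset(0,1)$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:basic} and~\ref{lem:pad} it is enough to treat ties. Take $n=4m$. From one
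perfect matching $F$ we obtain the observed histograms $jx^F$, and so the oracle gives
$A(jN,n;t_j)$ for primes $j\in(N,2N]$.

Write $z!=\sqrt{2\pi z}\,z^ze^{-z+\vartheta(z)}$. Stirling's series~\cite[\S5.11]{dlmf} gives,
for $z>0$,
\begin{equation}\label{eq:stirling}
	\vartheta(z)>0,\qquad
	\Bigl|\vartheta(z)-\sum_{r=1}^{m-1}c_rz^{1-2r}\Bigr|\le|c_m|\,z^{1-2m},
\end{equation}
where $c_r=B_{2r}/(2r(2r-1))$ in terms of Bernoulli numbers, so that $|c_r|\le(2r-2)!$. The
product $C=\prod_ix_i^F=\prod_aa^2\prod_v(b_vb_v')^3$ does not depend on $F$. By
Proposition~\ref{prop:Gties},
\[
	A(jN,n;t_j)=\frac{n!\,e^{jN}}{t_j\,(2\pi j)^{n/2}\,C^{1/2}}\;\Phi(j),\qquad
	\Phi(j)=\sum_F\exp\Bigl(-\sum_i\vartheta(jx_i^F)\Bigr).
\]
So $\Phi(j)$ can be computed to any polynomial number of binary digits.

Put $H=4mn$ and $Q_F(h)=\sum_i\sum_{r<m}c_r(h/x_i^F)^{2r-1}$. For complex $|h|\le1/H$,
\[
	|Q_F(h)|\le n|h|\sum_{r\ge1}(2m|h|)^{2r-2}\le\tfrac12 .
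\]
By Cauchy's estimate the coefficient of $h^s$ in $e^{-Q_F(h)}$ has modulus at most $2H^s$. At
$h=1/j$, with $j>N\ge2H$, the Taylor polynomial of degree $m-1$ thus has error at most
$4(H/j)^m$. By~\eqref{eq:stirling},
\[
	\Bigl|\sum_i\vartheta(jx_i^F)-Q_F(1/j)\Bigr|\le n(2m)^{2m-2}j^{1-2m}\le(H/j)^m,
\]
and this changes the exponential by at most $2(H/j)^m$. There are at most $2^m$ matchings.
Summing over them, we obtain a polynomial $P$ of degree less than $m$ with
\[
	P(0)=\PM(\Gamma),\qquad |\Phi(j)-P(1/j)|\le6\,(2H/N)^m\quad(j>N).
\]

Choose primes $j_1,\ldots,j_m\in(N,2N]$ at mutual distances at least $\sqrt N$. A greedy choice
succeeds by the prime number theorem, since $\sqrt N\ge m^9$. Lagrange's formula gives
\[
	P(0)=\sum_{r=1}^mP(1/j_r)\prod_{s\ne r}\frac{j_r}{j_r-j_s},
\]
and each product has modulus at most $(2\sqrt N)^m$. Replacing $P(1/j_r)$ by $\Phi(j_r)$ causes
an error of at most $6m(4H/\sqrt N)^m<\frac14$. So $\PM(\Gamma)$ is found by rounding.
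\end{proof}

\begin{remark}\label{rem:time}
Summation over the partitions of $N$ gives either uniform law in time $e^{O(\sqrt N)}$ times a
polynomial. By Theorems~\ref{thm:P} and~\ref{thm:G}, replacing $\sqrt N$ by $N^{o(1)}$, even
for a single tail, would solve every problem in \sP\ in time $\exp(s^{o(1)})$ on inputs of
length $s$.
\end{remark}

\section{The $p$-value of an observed histogram}
\label{sec:pvalue}

An oracle for $p$-values gives tails only at thresholds attained by a histogram that we can
exhibit. To isolate the mass at $t$ we need a second such threshold, greater than $t$ but not
beyond the next support point. The two may be exponentially close in ratio, and we do not know
how to find the next support point. So the hardness of $p$-values does not follow formally
from that of tails.

\subsection{One deviating cell}

A slight perturbation of the null breaks the tie and avoids this difficulty.

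\begin{proposition}\label{prop:onecell}
The $p$-value problems of the likelihood-ratio test and of the probability-ordered test are
\sP-hard for nulls proportional to $(1+\eta,1,\ldots,1)$, where the rational number $\eta\ge0$
is part of the input.
\end{proposition}

\begin{proof}
Under such a null each test rejects for large values of $\Pi(X)(1+\eta)^{-X_1}$, with its own
$\Pi$. Consider any of the ties used in Theorem~\ref{thm:P} or~\ref{thm:G}. Denote its total by
$N$, its value by $t$ and its number of cells by $n_0$. Take $n=n_0+1$, and put an empty cell
in front of the observed histogram. For $\eta=0$ the oracle returns
$\Pr_{\mathbf u}(\Pi\ge t)$.

For $\eta=1/(4Ntn^N)$ we have $(1+\eta)^N<1+1/t$. So the oracle returns the probability of the
event $\{\Pi>t\}\cup\{\Pi=t,\ X_1=0\}$ under the perturbed null. This is within
$N\eta<\frac12n^{-N}$ of its probability under $\mathbf u$, which is found by rounding. The
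difference of the two results is $\Pr_{\mathbf u}(\Pi=t,\ X_1>0)$. By
Propositions~\ref{prop:Pties} and~\ref{prop:Gties} every tied histogram has exactly one empty
cell, so this difference equals $n_0\,N!\,n^{-N}A(N,n_0;t)$.
\end{proof}

\subsection{The uniform null}

For the likelihood ratio the perturbation can be avoided. A reduction \emph{with polynomial
advice} may read a string of polynomial length that depends only on the length of its input.

\begin{theorem}[The $p$-value of the $G$-test]\label{thm:pvalue}
Fix a non-empty open interval $I\subset(0,1)$. Every function in \sP\ can be computed in
polynomial time, with polynomial advice, from exact likelihood-ratio $p$-values of histograms
under the uniform null, all these $p$-values lying in $I$. Hence there is no polynomial
algorithm for such $p$-values unless the polynomial hierarchy collapses.
\end{theorem}

The idea is to append $p$ copies of an almost flat histogram, where $p$ is prime. Modulo $p$,
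only histograms with $p$ equal blocks contribute. Among these, a counting argument produces an
attainable threshold just above the tie, in a way that does not depend on the instance.

\begin{proof}
Write $\Pi=\PG$. We construct, for each pair $2\le n\le N$ with $N$ large, advice of polynomial
length with which $A(N,n;t)$ can be computed for every $t$ in the set $\XX$ of values of $\Pi$
on $\HH(N,n)$. The advice for all pairs up to a given size has polynomial length. So
Theorem~\ref{thm:G} then gives the first assertion. The second follows, since
$\mathrm{NP}\subset\mathrm P/\mathrm{poly}$ implies a collapse of the hierarchy~\cite{kl}.

The set $\XX$ has at least two elements. Each of them is at most $N^N$, has no prime factor
above $N$, and has all prime exponents at most $N^2$.

Call a positive integer $\tau$ \emph{attainable} if $\ell\mid v_\ell(\tau)$ for every prime
$\ell$. Every value of $\Pi$ is attainable. Conversely, an attainable $\tau$ is the value of the
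histogram with $v_\ell(\tau)/\ell$ counts equal to $\ell$ for each $\ell$, whose total is at
most $\log_2\tau$. By Lemma~\ref{lem:pad}, the oracle therefore gives $S(N',n';\tau)$ for all
$N'$, $n'$ and all attainable $\tau\ge2$, in time polynomial in $N'$, $n'$ and $\log\tau$.

\emph{Step 1: almost flat blocks.} Put $M=N^8$, $R=5N^7$, $\delta=2N^3$, and
\[
	\psi(s)=s\log(s/M)-s+M\ge0\qquad(s\ge0).
\]
A \emph{block} is an element $y$ of $\HH(MR,R)$. Its \emph{excess} is
\[
	M\sum_i\psi(y_i)=M\bigl(\log\Pi(y)-MR\log M\bigr),
\]
which depends only on the value $\Pi(y)$. Let $\VV(D)$ be the set of values of the blocks with
excess at most $D$.

For $|j|\le M$ we have $j^2/4\le M\psi(M+j)\le j^2$, and $\psi$ increases beyond $M$. So a block
with excess at most $D\le N^7$ satisfies $\sum_i(y_i-M)^2\le4D$. It has at least $R-4D\ge2N$
counts equal to $M$. Its non-zero deviations from $M$ lie in a set of at most $4\sqrt D$
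integers, and each occurs at most $4D$ times. Hence
\[
	1\le|\VV(D)|\le(4D+1)^{4\sqrt D}\qquad(0\le D\le N^7).
\]
For large $N$ we have $(3/2)^{\lfloor N^4/4\rfloor}>(4N^7+1)^{4N^{7/2}}$. So there is a multiple
$D\ge0$ of $2\delta$ with
\begin{equation}\label{eq:slow}
	D+2\delta\le N^7,\qquad|\VV(D+2\delta)|\le\tfrac32|\VV(D)|.
\end{equation}

For each prime $\ell\le N$ choose $0\le j_\ell<\ell$ with $\ell\mid M+j_\ell$. In a block with
excess at most $D$ replace, for each $\ell$, a separate pair of counts $M,M$ by
$M+j_\ell,M-j_\ell$. This raises the excess by at most $\delta$ and multiplies the value by a
fixed rational number. We obtain a set $Z\subset\VV(D+\delta)$ with $|Z|=|\VV(D)|$, all of whose
elements are divisible by every prime $\ell\le N$.

\emph{Step 2: the primes.} Consider the primes $p\in(N^{16},2N^{16}]$; they exceed $MR$. For
$z\in Z$ the number $(MR)!\,A(MR,R;z)$ is a positive integer not exceeding $R^{MR}$, so at most
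$MR=5N^{15}$ of these primes divide it. Let $Z_p$ be the set of $z\in Z$ for which $p$ does not
divide it. The number of primes considered is of order $N^{16}/\log N$. By averaging, at least
$N$ of them satisfy $|Z_p|\ge\frac9{10}|Z|$. For each of these, \eqref{eq:slow} gives
\begin{equation}\label{eq:majority}
	|\VV(D+2\delta)\setminus Z_p|\le\tfrac35|Z|<|Z_p| .
\end{equation}
Fix such a prime $p$.

\emph{Step 3: a threshold just above the tie.} For $z\in Z_p$ let $z^+$ be the least number
greater than $z^p$ of the form
\begin{equation}\label{eq:form}
	\zeta^p\,a/b,\qquad\zeta\ \text{the value of a block},\quad a,b\in\XX .
\end{equation}
Taking $\zeta=z$ and $a>b$ shows that $z^+$ exists and that $g_z=z^+/z^p$ lies in $(1,N^N]$.
Write $z^+=\zeta_z^{\,p}a_z/b_z$. Then $(\zeta_z/z)^p\le N^{2N}$. So the excess of $\zeta_z$ is
at most that of $z$ plus $2MN(\log N)/p\le\delta$, and $\zeta_z\in\VV(D+2\delta)$.

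We claim that there are $z\in Z_p$ and a rational $g$ such that
\begin{equation}\label{eq:claim}
	1<g\le g_z,\qquad z^pg=\zeta^p\,\frac{aa'}{bb'}\quad
	\text{with }\zeta\in Z_p\text{ and }a,a',b,b'\in\XX .
\end{equation}
If $\zeta_z\in Z_p$ for some $z$, take $g=g_z$ and $a'=b'$. Otherwise, by~\eqref{eq:majority},
there are $z\ne z'$ in $Z_p$ with $\zeta_z=\zeta_{z'}$, and then
\[
	\frac{g_z}{g_{z'}}=\Bigl(\frac{z'}z\Bigr)^p\,\frac{a_zb_{z'}}{b_za_{z'}} .
\]
This is not $1$: some prime has an exponent of modulus at least $p$ in the first factor, while
all exponents in the second have modulus at most $2N^2$. Exchanging $z$ and $z'$ if necessary,
we may assume $g_z>g_{z'}$. Then $g=g_z/g_{z'}$ satisfies~\eqref{eq:claim} with $\zeta=z'$.

For every $t\in\XX$, both $z^pt$ and $z^pgt$ are attainable. This is clear for the first. In the
second, by~\eqref{eq:claim}, the exponent of each prime $\ell$ is a multiple of $\ell$. It is
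non-negative for $\ell>N$, and it is at least $p-2N^2>0$ for $\ell\le N$, because then
$\ell\mid\zeta$.

\emph{Step 4: reduction modulo $p$.} Let $t\in\XX$, $N^*=pMR+N$ and $n^*=pR+n$. From the oracle
we compute
\[
	W=S(N^*,n^*;z^pgt)-S(N^*,n^*;z^pt).
\]
This is the sum of $w(x)$ over the $x\in\HH(N^*,n^*)$ with $z^pt\le\Pi(x)<z^pgt$. For such an
$x$, since $gt\le N^{2N}$ and $z$ has excess at most $N^7$,
\[
	\sum_i\psi(x_i)=\log\Pi(x)-N^*\log M-N^*+n^*M
	\le\frac{pN^7}M+2N\log N+nM\le\frac{2p}N .
\]
A count $x_i\ge p/N$ would give $\psi(x_i)\ge(p/N)(7\log N-1)>2p/N$. So all counts are less than
$p/N$. In particular no $w(x)$ has $p$ in its denominator, and $W$ can be reduced modulo $p$
term by term.

Split the first $pR$ cells into $p$ groups of $R$, and permute the groups cyclically. This
preserves $\Pi$ and $w$, so the orbits of size $p$ contribute $0$ modulo $p$. A fixed point has
the form $(y,\ldots,y,x')$, where $x'$ has $n$ cells. The total of $x'$ is less than
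$np/N\le p$ and is congruent to $N$ modulo $p$. So $x'\in\HH(N,n)$, and $y$ is a block. Moreover
\[
	z^p\le\Pi(y)^p\,\Pi(x')/t<z^pg\le z^+ .
\]
The second term is of the form~\eqref{eq:form}, so it equals $z^p$ by the definition of $z^+$.
Thus $(\Pi(y)/z)^p=t/\Pi(x')$. All prime exponents on the right have modulus less than $p$, so
$\Pi(y)=z$ and $\Pi(x')=t$. Conversely, every block $y$ and every $x'\in\HH(N,n)$ with these
values give a fixed point in the sum. Since $w(y)^p\equiv w(y)$, we conclude that
\[
	W\equiv A(MR,R;z)\,A(N,n;t)\pmod p .
\]

The first factor is invertible modulo $p$ because $z\in Z_p$. The advice consists of $p$, $z$,
$g$ and the residue of this factor, for $N$ different primes $p$ from Step~2. It has polynomial
length and does not depend on $t$. The integer $N!\,A(N,n;t)$ lies in $[0,N^N]$, so it is
determined by its residues modulo these primes.
\end{proof}

\section{The discrete total variation}
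\label{sec:dtv}

For $d_{\mathbf r}$ the instance can be stored in the null. Both reductions below rest on the
identity
\begin{equation}\label{eq:abs}
	|j-\lambda|=|j|+\lambda-2\lambda\,\mathbf 1\{j>0\}\qquad(j\in\mathbb Z,\ 0\le\lambda<1).
\end{equation}

\begin{theorem}[Rational nulls]\label{thm:dtv}
Let the positive integer weights $q_i$ of the null be given in binary.
\begin{enumerate}
\item[(a)] The tail and critical value problems for $d_{\mathbf r}$ are \sP-hard. For each fixed
integer $C\ge1$ this remains true under the restrictions $N=n^C$ and
$\max_i|nr_i-1|\le2^{-n}$.
\item[(b)] For each fixed rational $\alpha\in(0,1)$, computing the critical value $c^*(\alpha)$
of $d_{\mathbf r}$ from $N$ and an arbitrary such null is \sP-hard.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\nu$ be the number of subsets of the positive integers $a_1,\ldots,a_m$ with sum $b\ge1$.
We may count the subsets of each size $k\le m$ separately. After adding a large constant to
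every $a_j$, and $k$ times this constant to $b$, we may therefore assume that all subsets with
sum $b$ have $k$ elements.

(a) Put $n=2m$, $N=n^C$, $\bar a=\sum_ja_j$, $Q=4N\bar a\,n^N$ and
$q_i=Q+\sum_{j\le i/2}a_j$. Then $|nr_i-1|\le\bar a/Q\le2^{-n}$. The differences $q_{i+1}-q_i$
are $a_j$ for $i=2j-1$ and $0$ for even $i$. By~\eqref{eq:abs},
\[
	d_{\mathbf r}=d+\frac NL(\bar a-2W),\qquad W=\sum_{j=1}^ma_j\,\mathbf 1\{X_{2j}>X_{2j-1}\}.
\]
The second term has modulus less than $\frac12$, so $d_{\mathbf r}$ determines both the integer
$d\in[0,2N]$ and $W$. Hence $\Pr_{\mathbf r}(W=b)$ is a sum of $2N+1$ point masses of
$d_{\mathbf r}$, each a difference of two tails. It differs from $\Pr_{\mathbf u}(W=b)$ by at most
$N\bar a/Q=\frac14n^{-N}$, so the latter is found by rounding.

Under $\mathbf u$ the $m$ pairs of cells are exchangeable. So the probability that
$X_{2j}>X_{2j-1}$ holds exactly for the $j$ in a given $k$-element set is a number $\rho$ that
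does not depend on the set, and $\rho>0$ since $N\ge k$. Thus $\Pr_{\mathbf u}(W=b)=\nu\rho$.
The same computation with all $a_j=1$ and $b=k$ gives $\binom mk\rho$, and hence $\nu$. The
assertion on critical values follows from Lemma~\ref{lem:basic}.

(b) \emph{An auxiliary count.} Take an integer $h\ge m+2$ of polynomial size, large in terms of
$\alpha$, and put $H=4\sum_ja_j+8b+1$ and $s=m+2+h\le2h$. Let $u_1,\ldots,u_s$ be the numbers
\[
	H+4a_1,\ \ldots,\ H+4a_m,\quad H+4b-1,\quad H+4b+1,\quad\text{and $h$ copies of }H,
\]
and let $u_j=0$ for $j>s$. Each of $\beta_\pm=hH+4b\pm1$ is the sum of the $u_j$ over some
$h$-element set of indices. Let $\kappa(\beta_\pm)$ be the number of $h$-element sets with a
strictly larger sum; all such sets lie in $\{1,\ldots,s\}$. Considering residues modulo $4$, we
find $\nu\binom hk$ sets with sum $hH+4b$ and $h$ sets with sum $\beta_+$. So
$\kappa(\beta_-)-\kappa(\beta_+)=\nu\binom hk+h$. By binary search it is enough to decide, for
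$\beta=\beta_\pm$ and a half-integer $\kappa_0\in(0,\binom sh)$, whether
$\kappa(\beta)>\kappa_0$.

\emph{Tuning the level.} Put $N=h+1$. For real $\mu\ge4h$, throw $N$ balls independently into
$\lfloor\mu\rfloor$ \emph{full} boxes of probability $1/\mu$ and one further box of probability
$\theta/\mu$, where $\theta=\mu-\lfloor\mu\rfloor$. The probability that two balls share a box,
and the probability that the occupied boxes are exactly $h$ given full ones, are
\[
	F(\mu)=1-\frac{(\lfloor\mu\rfloor)_N+N\theta\,(\lfloor\mu\rfloor)_{N-1}}{\mu^N},\qquad
	B(\mu)=\binom N2\frac{h!}{\mu^N}.
\]
The laws of one ball for two values $\mu,\mu'$ differ by at most $|\mu-\mu'|$ in total
variation, so both functions are Lipschitz with constant $N$. Further,
\[
	F(4h)\ge1-e^{-N/8},\qquad\kappa_0B(4h)\le\bigl(s/(4h)\bigr)^N\le2^{-N},\qquad
	F(\mu)\le N^2/(2\mu).
\]
Hence $F-\kappa_0B-\alpha$ is positive at $4h$ and negative at $\lceil N^2/\alpha\rceil$.
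Between these points $\log(1/B)$ is polynomially bounded. So bisection finds in polynomial time
a rational $\mu$, not an integer, with
\begin{equation}\label{eq:tune}
	|F(\mu)-\kappa_0B(\mu)-\alpha|<\tfrac14B(\mu).
\end{equation}

\emph{The null.} Let $n=2\lfloor\mu\rfloor+3$, and choose a rational $\eta>0$ of polynomial
length with
\[
	N\eta\Bigl(n+\sum_ju_j\Bigr)<\min\bigl\{\tfrac14B(\mu),\,\theta,\,1-\theta\bigr\}.
\]
Put $\omega_j=1+\eta u_j$ for $j\le\lfloor\mu\rfloor$ and $\omega_{\lfloor\mu\rfloor+1}=\theta$.
Give each odd cell the weight $\eta$ and cell $2j$ the weight $\eta+\omega_j$, and obtain
$\mathbf r$ by dividing by the total weight $\Lambda$. If cell $2j$ is identified with box $j$,
the law of the sample is within $\frac14B(\mu)$ in total variation of the law of the balls.

Suppose that the odd cells are empty. Then both edges at cell $2j$ contribute
$|X_{2j}-N\omega_j/\Lambda|$ to $d_{\mathbf r}$, and $N\omega_j/\Lambda<1$. By~\eqref{eq:abs},
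\[
	d_{\mathbf r}=2N+\frac{2N}\Lambda\sum_j\omega_j-\frac{4N}\Lambda\,K,\qquad
	K=\sum_{j:\,X_{2j}>0}\omega_j .
\]
Let $c$ be the value of this expression at $K=h+\eta\beta$. It is a support point, since $\beta$
is the sum over an $h$-element set. If all $h+1$ balls are in different boxes, then
$K\ge h+\theta>h+\eta\beta$. If two balls share a box, then $K<h$ unless exactly $h$ full boxes
are occupied; and in that case $K>h+\eta\beta$ for precisely $\kappa(\beta)$ sets of boxes.
Consequently
\[
	\bigl|\Pr(d_{\mathbf r}\ge c)-F(\mu)+\kappa(\beta)B(\mu)\bigr|<\tfrac14B(\mu).
\]
By~\eqref{eq:tune}, $\Pr(d_{\mathbf r}\ge c)-\alpha$ differs from
$(\kappa_0-\kappa(\beta))B(\mu)$ by less than $\frac12B(\mu)$. So $c^*(\alpha)\le c$ if and only
if $\kappa(\beta)>\kappa_0$.
\end{proof}

Thus the factor $L$ in the operation count of~\cite{be} cannot be replaced by a polynomial in
$n$, $N$ and $\log L$, even if only the $5\%$ critical value is wanted, unless all of \sP\ is
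computable in polynomial time. (As in~\cite{be}, the cost in this question is the bit cost.)

\section{Open problems}
\label{sec:open}

\begin{enumerate}
\item \textbf{The remaining $p$-value.} Is the probability-ordered $p$-value of an observed
histogram hard under the exactly uniform null? Step~3 of Theorem~\ref{thm:pvalue} uses the
description of the values of $\PG$ by one condition for each prime, and we have no substitute
for products of factorials. It is also open whether the advice in that theorem can be removed.
\item \textbf{Moderate tails with large expected counts.} The histograms of
Sections~\ref{sec:P} and~\ref{sec:G} have large counts but are very far from flat, while
Lemma~\ref{lem:pad} produces moderate tails with $n$ much larger than $N$. Do the uniform tails
stay hard when they are bounded away from $0$ and $1$ and $N/n$ is large?
\item \textbf{Other power divergences.} Under the uniform null these statistics order histograms
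by $\sum_iX_i^{\lambda+1}$. For positive integers $\lambda$ the sum lies on a short lattice, and
the limiting case $\lambda=0$ is Theorem~\ref{thm:G}. We do not know the complexity for
$\lambda=\frac23$ or $\lambda=-\frac12$.
\item \textbf{The exponent.} Can one uniform tail of $\PG$ or $\PP$ be computed in time
$\exp(N^c)$ times a polynomial, for some $c<\frac12$? The reductions behind
Remark~\ref{rem:time} increase the size too much to indicate the answer.
\end{enumerate}

\section*{Conclusion}

Uniformity of the null does not make an exact multinomial law tractable. For the likelihood
ratio and for the probability ordering, the ties between histograms with equiprobable cells
encode the perfect matchings of any cubic bipartite graph. Exact tails and critical values are
therefore \sP-hard, and so is the likelihood-ratio $p$-value if advice is allowed. The DTV and
Pearson's statistic escape this under the uniform null because they lie on short lattices. For
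the DTV the hardness appears when the null may have an exponentially large denominator.
Under the usual complexity assumptions, a method for these problems that is always fast has to
give up exact output, for instance in favour of certified bounds.

\end{document}
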